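\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,graphicx,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{model}[theorem]{Model}
\newtheorem{property}[theorem]{Property}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cW{\mathcal{W}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\sw{w^*}
\def\hw{\hat w}
\newcommand\inn[1]{\langle #1\rangle}
\newcommand\av[1]{\| #1\|_{\mathrm{av}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sim}{Sim}

\title{Near-Minimax Robust Linear Regression\\ for Every Bounded Feature Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

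\begin{abstract}
We study linear regression when an oblivious adversary corrupts a fraction $\alpha<1$ of $T$ labels. The features have an arbitrary distribution on the unit ball, the parameter has norm at most $D$, and clean labels have noise at most $\sigma$. Let $n=(1-\alpha)^2T$. In this generality, Norman, Weinberger and Levy proved \textbf{(i)} a prediction error of $O((D+\sigma)D/\sqrt n)$; and \textbf{(ii)} an estimation error of $\tilde O((D+\sigma)^2/(\rho^2n))$ when the feature covariance satisfies $\Sigma\succeq\rho I$. Sharper rates have required more structure, such as Gaussian features, or a well-spread design with symmetric noise.

We give polynomial-time algorithms that need no such structure. \textbf{(i)} The prediction error is $O(\min\{\sigma D/\sqrt n,\sigma^2d/n\})+\tilde O(D^2/n)$, which is minimax optimal up to a logarithmic factor in the last term. \textbf{(ii)} For each centered feature distribution separately, the same algorithm attains a constant multiple of the minimax risk, plus $\tilde O(D^2/n)$. \textbf{(iii)} If $\Sigma\succeq\rho I$, the estimation error is the optimal $O(\sigma^2\tr(\Sigma^{-1})/n)$, plus a term that decays faster than any power of $n$.
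\end{abstract}

\section{Introduction}

Labels collected from sensors or human annotators often contain gross errors, and a single such error can ruin a least squares fit. What can be salvaged depends on how the errors arise. \textbf{(a)} An \emph{adaptive} adversary sees the samples, and in general leaves an error that more data cannot remove. \textbf{(b)} An \emph{oblivious} adversary acts independently of the features, and consistent estimation remains possible even when most labels are corrupted.

This paper concerns the second case. For Gaussian features its price is understood: $T$ samples with a corrupted fraction $\alpha$ are worth about
\[
n:=(1-\alpha)^2T
\]
clean ones \citep{dns}. For arbitrary bounded features and asymmetric corruptions, the best bounds we know of are those of \citet{nwl}. They run stochastic gradient descent on a Huber loss of radius $6D+\sigma$, where $D$ bounds the parameter and $\sigma$ bounds the clean noise. Their errors therefore scale with the size of the signal. Even if the clean labels are exact, their prediction bound decays only as $1/\sqrt n$.

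We show that the Gaussian picture extends to every bounded feature distribution. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the feature covariance $\Sigma$, put $\lambda_{d+1}:=0$, and define
\begin{equation}\label{eq:rate}
\cR:=\min_{0\le p\le d}\Big\{\frac{\sigma^2p}{n}+D^2\lambda_{p+1}\Big\},
\qquad
\chi(t):=\frac{\log^4(e^4+t)}{t}.
\end{equation}
We prove the following (see Table~\ref{tab}).
\begin{itemize}
\item For any $\Sigma\succeq0$, a polynomial-time algorithm has prediction error $O(\cR+D^2\chi(n))$, where $\cR\le\min\{2\sigma D/\sqrt n,\sigma^2d/n\}$ (Theorem~\ref{thm:pred}). It does not know $\alpha$ or $\Sigma$. Up to a constant, the bound is never worse than that of \citet[Theorem 4.2]{nwl}. For $\sigma=0$ it improves $1/\sqrt n$ to $\tilde O(1/n)$ in every dimension.
\item Every estimator has error $\Omega(\cR)$ for \emph{every} centered feature distribution, and an additional term $D^2/n$ is unavoidable in the worst case (Theorem~\ref{thm:lower}).
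\item For $\Sigma\succeq\rho I$, the estimation error is $O(\sigma^2\tr(\Sigma^{-1})/n)$ plus a superpolynomially small term (Theorem~\ref{thm:restart}). The leading term is optimal. Relative to \citet[Theorem 5.7]{nwl}, it replaces $(D+\sigma)^2$ by $\sigma^2$, replaces $\rho^{-2}$ by $\tr(\Sigma^{-1})\le\rho^{-2}$, and removes a factor $\log T$.
\end{itemize}

The upper bounds come from one reduction (Theorem~\ref{thm:red}), which turns contaminated labels into labels suitable for least squares. It has two ingredients. First, we learn the distribution of the noise, at a dimension-free rate, \emph{before} learning the parameter. Second, we shrink the Huber radius geometrically, and at each step subtract an independent simulation of the algorithm's own error. Up to a small remainder, the error then becomes symmetric and concentrated at each individual feature vector. This takes the place of the spreadness and symmetry assumptions of earlier work.

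\subsection*{Related Work}

\paragraph{Structured Features:} Oblivious contamination with Gaussian features was studied by \citet{tsakonas}, \citet{suggala} and \citet{pesme}. \citet{dns} obtained the optimal rate $\sigma^2d/n$ for Gaussian features, and for well-spread designs under symmetric noise. Where it applies, their bound holds with high probability and needs no bound on the parameter. With neither spreadness nor such a bound, the error can be arbitrarily large \citep{chendorsi}. Recent work treats computational barriers \citep{dgklp}, adaptively corrupted responses \citep{dgkpx}, and adaptation to symmetric noise \citep{compton}. These three papers focus on Gaussian or well-conditioned sub-Gaussian features.

\paragraph{General Features:} The closest work is \citet{nwl}, whose model we adopt. We also borrow their feature centering and their use of Jensen's inequality. \citet{dkpt} handle generalized linear models over arbitrary bounded features, with an $L_1$ guarantee and polynomial sample complexity. \citet{dnns} handle general constraint sets, again with a Huber radius that covers the range of the signal. \citet{ckmy} obtain distribution-free errors that scale with the noise level, but their corruptions are adaptive and the error does not vanish. Without contamination, rates of the form $\sigma D/\sqrt T+D^2/T$ are due to \citet{sst}.

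\paragraph{Techniques:} Regressing on a prediction plus a bounded score \citep{huber} is the one-step method of \citet{bickel}. Shrinking thresholds appear in \citet{suggala}. Estimating bias by simulation is the bootstrap idea; see \citet{mammen} for robust regression and \citet{kz} for iterated versions. Our lower bounds use Assouad's method \citep{tsybakov} with two-sided geometric corruptions, similar to those of \citet{chendorsi}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{\begin{tabular}{||lcccc||}
\hline
Paper & Features & Corruptions & Prediction, $\Sigma\succeq0$ & Estimation, $\Sigma\succeq\rho I$\\
\hline\hline
\citet{dns} & well-spread & symmetric & $\sigma^2d/n$ & $\sigma^2d/(\rho n)$\\
\hline
\citet{nwl} & $\|x\|\le1$ & any & $(D+\sigma)D/\sqrt n$ & $(D+\sigma)^2\log T/(\rho^2n)$\\
\hline
This paper & $\|x\|\le1$ & any & $\cR+D^2\log^4n/n$ & $\sigma^2\tr(\Sigma^{-1})/n+D^2e^{-\tilde\Omega(\sqrt{\rho n})}$\\
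\hline
Lower bound (this paper) & $\|x\|\le1$, centered & symmetric & $\cR$; also $D^2/n$ in the worst case & $\sigma^2\tr(\Sigma^{-1})/n$\\
\hline
\end{tabular}}
\caption{Squared errors under oblivious corruptions, up to constants, with $n=(1-\alpha)^2T$. The lower bounds are capped at $D^2$.}
\label{tab}
\end{table}

\section{Problem Formulation}

The learner receives $T$ independent samples $(x,y)\in\R^d\times\R$ from the following model.
\begin{model}\label{mdl}
$y=\inn{\sw,x}+\epsilon+b$, where the measurement noise and corruption $(\epsilon,b)$ are independent of $x$.
\end{model}
The learner knows numbers $D>0$ and $\sigma\ge0$ for which the next three assumptions hold.
\begin{assumption}[Bounded Parameter]
$\sw\in\cW:=\{w\in\R^d:\|w\|\le D\}$.
\end{assumption}
\begin{assumption}[Inlier Mass]\label{as:noise}
Some closed interval of length $2\sigma$ contains $\epsilon+b$ with probability at least $1-\alpha>0$.
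\end{assumption}
\begin{assumption}[Bounded Features]\label{as:x}
$\|x\|\le1$ almost surely.
\end{assumption}
We call the noise \emph{standard} if $\epsilon$ and $b$ are independent, $|\epsilon|\le\sigma$, $\E\epsilon=0$ and $\Pr(b\ne0)=\alpha$. This is the setting of \citet{nwl}, and it implies Assumption~\ref{as:noise}. Our lower bounds use only standard noise.

Write $\|v\|_A^2:=v^\top Av$. The \emph{estimation error} of $w$ is $\|w-\sw\|^2$, and its \emph{prediction error} is $\|w-\sw\|_\Sigma^2$. For centered features and standard noise, the latter equals $2(F(w)-F(\sw))$, where $F(w)$ is the expectation of $\frac12(\inn{w,x}-y)^2$ on clean data. For non-centered features it measures predictions up to a common additive constant. That constant cannot be learned in general \citep[Section 4.1]{nwl}.

\paragraph{Notation \& Tools:} The letter $C$ denotes a positive universal constant that may change between occurrences. The Huber score is $\phi_R(t):=\max\{-R,\min\{t,R\}\}$. Scalar functions act on vectors coordinatewise. For $f\in\R^N$ we put $\av{f}:=\|f\|/\sqrt N$. The function $\chi$ is decreasing, and $t\chi(t)$ is increasing. Running times refer to real arithmetic with the usual numerical primitives, such as eigendecomposition and one-dimensional root finding.

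We use two concentration results. The first follows from the Poincar\'e inequality for the Laplace distribution \citep{bl}. The second is derived from the matrix Bernstein inequality in Appendix~\ref{app:matrix}.
\begin{property}\label{prop:lap}
Let $g$ have independent standard Laplace coordinates, with density $\frac12e^{-|t|}$, and let $f$ be $\ell$-Lipschitz for the Euclidean norm. Then $\operatorname{Var}f(g)\le4\ell^2$, and $\Pr(|f(g)-\E f(g)|>t)\le Ce^{-t/(C\ell)}$ for all $t>0$.
\end{property}
\begin{lemma}\label{lem:matrix}
Let $z_1,\dots,z_N$ be i.i.d.\ with $\|z_i\|\le2$. Put $S:=\E z_1z_1^\top$ and $\hat S:=\frac1N\sum_iz_iz_i^\top$. For $0<\theta\le1$ and $t>0$, with probability at least $1-C(1+1/t)e^{-\theta tN/C}$,
\[
(1-\theta)S-tI\preceq\hat S\preceq(1+\theta)S+tI .
\]
\end{lemma}

\section{From Huber Scores to Least Squares}

A score of small radius has little noise, but it responds linearly only to small prediction errors. To shrink the radius safely we must therefore control the error at nearly every feature vector. This section does so, and produces new labels that obey an almost ordinary linear model.

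We assume $T\ge1024$. For smaller $T$, the estimator $0$ satisfies all our upper bounds.

\subsection{Learning the Noise Distribution}

Let $N:=\lfloor T/4\rfloor$, and let $\mu$ be the average of the first $N$ feature vectors. For all later samples write
\[
z:=x-\mu,\qquad \eta:=\epsilon+b+\inn{\sw,\mu},\qquad\text{so that}\qquad y=\inn{\sw,z}+\eta .
\]
Given $\mu$, the noise $\eta$ is independent of $z$ and satisfies Assumption~\ref{as:noise}. Also $\|z\|\le2$, the mean of $z$ is $\bar z:=\E x-\mu$, and its second moment is $S:=\Sigma+\bar z\bar z^\top$.

Using the next $N$ samples, define
\[
\Lambda(c):=\min_{w\in\cW}\frac1N\sum_{i=1}^N|y_i-\inn{w,z_i}-c|,\qquad c\in\R .
\]
This function is convex, with slope $-1$ far to the left and $+1$ far to the right. By Lemma~\ref{lem:compute}, we can compute in polynomial time the law of a variable $\hat\eta$ with $O(T^{3/2})$ atoms, and a number $\Lambda_0$, such that
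\begin{equation}\label{eq:surrogate}
\big|\Lambda_0+\E|\hat\eta-c|-\Lambda(c)\big|\le D/\sqrt T\qquad\text{for all }c\in\R .
\end{equation}
Expectations over $\hat\eta$, or over a fresh pair $(z,\eta)$, are always conditional on the first $2N$ samples. We work with the smoothed Huber score
\[
\psi_R(t):=\int_0^te^{-|a|/R}\,da=\int_0^\infty\phi_r(t)\,\frac{e^{-r/R}}{R}\,dr,\qquad|\psi_R|\le R .
\]

\begin{lemma}\label{lem:noise}
There is a random variable $G\ge1$, determined by the first $2N$ samples, such that $\E G^4\le C$, $\|\bar z\|\le G/\sqrt T$, and
\[
\big|\E\psi_R(\hat\eta-c)-\E\psi_R(\eta-c)\big|\le\frac{(D+R)G}{\sqrt T}\qquad\text{for all }R>0,\ c\in\R .
\]
\end{lemma}
\begin{proof}
Let $\E_N$ denote the average over the second group of $N$ samples. Put
\[
f_{c,v}(z,\eta):=|\eta-c+\inn{v,z}|-|\eta-c|,\qquad
\Gamma:=\frac1D\sup_{c\in\R,\ \|v\|\le2D}|(\E_N-\E)f_{c,v}| .
\]
For every $c$,
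\[
0\overset{(a)}{\ge}\Lambda(c)-\E_N|\eta-c|=\min_{w\in\cW}\E_Nf_{c,\sw-w}
\ge\min_{w\in\cW}\E f_{c,\sw-w}-D\Gamma\overset{(b)}{\ge}-2D\|\bar z\|-D\Gamma ,
\]
where $(a)$ takes $w=\sw$, and $(b)$ is Jensen's inequality in $z$, which is independent of $\eta$.

Let $\Gamma'$ be the supremum distance between the empirical and true distribution functions of $\eta$. Then $|(\E_N-\E)\phi_r(\eta-c)|\le2r\Gamma'$. Since $\phi_r(t)=\frac12(|t+r|-|t-r|)$, the last display and \eqref{eq:surrogate}, applied at $c-r$ and $c+r$, give
\[
|\E\phi_r(\hat\eta-c)-\E\phi_r(\eta-c)|\le\frac{(D+r)G}{\sqrt T},\qquad G:=1+\sqrt T\,(2\|\bar z\|+\Gamma+2\Gamma').
\]
Integrating over $r$ gives the bound for $\psi_R$.

Each of $\|\bar z\|$, $\Gamma'$ and $\Gamma$ has mean at most $C/\sqrt N$, the last two conditionally on $\mu$. This follows, respectively, from a variance computation, the Dvoretzky--Kiefer--Wolfowitz inequality, and Lemma~\ref{lem:uniform}. Each changes by at most $8/N$ when one sample of its group is replaced. McDiarmid's inequality now yields $\E G^4\le C$.
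\end{proof}

\paragraph{Choice of the Final Radius:} For $r>0$ let
\[
\gamma(r):=\max_{c\in\R}\E e^{-|\hat\eta-c|/r}\in(0,1],
\]
and let $c(r)$ be a maximizer. The function $\gamma$ is nondecreasing. The maximum is attained at an atom of $\hat\eta$, because the objective is convex between atoms and decays outside their range. Define
\[
R:=\min\Big\{r\in\sigma+\tfrac{D}{\sqrt T}\{1,2,\dots\}\ :\ r\gamma(r)\ge\tfrac{D}{\sqrt T}\Big\},\qquad m:=\gamma(R)^2\,T\le T .
\]
Since $\gamma$ is at least the largest mass of an atom, the search takes $O(T^{3/2})$ steps. The number $m$ is an observable substitute for $n$.

\begin{lemma}\label{lem:radius}
$D/\sqrt m\le R\le\sigma+2D/\sqrt m$, and $n\le CG^2(m+1)$.
\end{lemma}
\begin{proof}
The lower bound on $R$ holds by definition. If $R=\sigma+D/\sqrt T$, the upper bound is clear. Otherwise the preceding candidate was rejected. The map $r\mapsto r\gamma(r)$ is $1$-Lipschitz, since $\frac{d}{dr}re^{-a/r}\in(0,1]$ for $a\ge0$. Hence $R\gamma(R)\le2D/\sqrt T$, that is, $R\le2D/\sqrt m$.

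Choose $c_0$ with $\Pr(|\eta-c_0|\le\sigma)\ge1-\alpha$, and consider $\psi_R(t-c_0+R)-\psi_R(t-c_0-R)$. This function of $t$ is nonnegative, and is at least $2Re^{-2}$ when $|t-c_0|\le\sigma\le R$. Its mean at $t=\hat\eta$ is at most $2R\gamma(R)$. So Lemma~\ref{lem:noise} gives
\[
e^{-2}(1-\alpha)\le\gamma(R)+(1+D/R)\,G/\sqrt T .
\]
Multiplying by $\sqrt T$, we get $e^{-2}\sqrt n\le\sqrt m+(1+\sqrt m)G$.
\end{proof}

\subsection{Randomizing the Score}

Lemma~\ref{lem:noise} tells us the mean of a score. We now randomize the score so that its mean determines its whole distribution. For $|a|\le1/32$ consider the probability density
\[
\pi_a(t):=\tfrac12e^{-|t|}(1+a\sign t).
\]
It is affine in $a$. Thus, if $a$ is random and $\zeta\sim\pi_a$ given $a$, then unconditionally $\zeta\sim\pi_{\E a}$. Let $\Phi_a$ be its distribution function, and put $\Psi(a,g):=\Phi_a^{-1}(\Phi_0(g))$. If $g$ is standard Laplace, then $\Psi(a,g)\sim\pi_a$.

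\begin{lemma}\label{lem:psi}
$\Psi$ is $1$-Lipschitz in $g$, and its difference quotients in $a$ lie in $[\frac{32}{33},\frac{32}{31}]$.
\end{lemma}
\begin{proof}
We have $\Phi_a(t)=\pi_a(t)$ for $t<0$ and $1-\Phi_a(t)=\pi_a(t)$ for $t>0$. In particular $\Phi_a=\Phi_0-a\pi_0$. Differentiating $\Phi_a(\Psi)=\Phi_0(g)$ where $\Psi\ne0$ gives
\[
\partial_a\Psi=\frac{1}{1+a\sign\Psi},\qquad
0<\partial_g\Psi=\frac{\pi_0(g)}{\pi_a(\Psi)}=\frac{\min\{\Phi_a(\Psi),1-\Phi_a(\Psi)\}}{\pi_a(\Psi)}\le1 .
\]
This suffices, since $\Psi$ is continuous and vanishes at most once on each coordinate line.
\end{proof}

\subsection{The Relabeling Algorithm}

If $m<1024$ the algorithm gives up, and all estimators built on it return $0$. Otherwise put
\[
L:=\lceil\log_2m\rceil,\qquad K:=2L,\qquad\tau:=C_0K^3/m,
\]
where $C_0\ge1$ is a sufficiently large universal constant. There are $K$ rounds. Round $k$ uses
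\[
R_k:=\min\big\{2^{K-k}R,\ \max\{R,32D\}\big\},\qquad s_k:=\frac{R_k}{32},\qquad c_k:=c(R_k),\qquad M_k:=\frac{32R_k}{\gamma(R_k)},
\]
and a fresh batch of $N_k:=\lfloor\nu_kT/8\rfloor$ samples, where $\nu_k:=2^{k-K}+1/K$. Since $\sum_k\nu_k\le3$, there are enough samples. Since $T\ge m\ge8K$, we have $N_k\ge\nu_kT/16$.

Let $Z_k\in\R^{N_k\times d}$ and $Y_k\in\R^{N_k}$ hold the centered features and the labels of batch $k$. Its second moment matrix and its ridge regression map are
\[
S_k:=Z_k^\top Z_k/N_k,\qquad A_k:=(S_k+\tau I)^{-1}Z_k^\top/N_k .
\]
Finally, define the computable functions
\[
\hat a_k(u):=\frac{\E\psi_{R_k}(\hat\eta-c_k-u)}{32R_k},\qquad H_k(u,g):=u+M_k\Psi(\hat a_k(u),g),
\]
and let $a_k$ be defined like $\hat a_k$, with $\eta$ in place of $\hat\eta$. One may read $H_k(u,g)$ as the error left after correcting a prediction whose error was $u$, if the noise were $\hat\eta$.

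\begin{algorithm}[t]
\caption{Relabeling with simulated bias correction}\label{alg}
\begin{algorithmic}
\State {\bfseries Input:} $D>0$, $\sigma\ge0$, and $T$ samples from Model~\ref{mdl}
\State {\bfseries Phase 1:} compute $\mu,\hat\eta,R,m$ from the first $2N$ samples; give up if $m<1024$
\State {\bfseries Phase 2:} $w_0:=0$
\For{$k=1$ {\bfseries to} $K$}
\State $\hat Y_k:=\phi_{2D+s_k}(Z_kw_{k-1})$
\State For each $i$ independently, draw $\zeta_{k,i}\sim\pi_a$ with $a=\psi_{R_k}(Y_{k,i}-\hat Y_{k,i}-c_k)/(32R_k)$
\State $h_k':=\Sim(k)$
\State $\tilde Y_k:=\hat Y_k+M_k\zeta_k-h_k'$ and $w_k:=A_k\tilde Y_k$
\EndFor
\State {\bfseries Return:} $(Z_K,\tilde Y_K)$
\Statex
\State {\bfseries Procedure} $\Sim(k)$, with fresh randomness in every call:
\State \quad If $k=1$, set $v:=0$
\State \quad If $k>1$, obtain $h,h'$ from two calls to $\Sim(k-1)$ and set $v:=A_{k-1}(h-h')$
\State \quad Return $H_k(\phi_{s_k}(Z_kv),g)$, where $g\in\R^{N_k}$ is i.i.d.\ standard Laplace
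\end{algorithmic}
\end{algorithm}

The procedure is Algorithm~\ref{alg}. The simulation uses no labels beyond Phase 1. It is called at most $2^{K+1}\le8T^2$ times in total, so the running time is polynomial in $T$ and $d$.

Let $\cG$ be the event that $m\ge1024$ and
\begin{equation}\label{eq:good}
\big(1-\tfrac1{4K}\big)S-\tfrac\tau4I\preceq S_k\preceq\big(1+\tfrac1{4K}\big)S+\tfrac\tau4I\qquad\text{for }k=1,\dots,K .
\end{equation}

\begin{lemma}\label{lem:good}
$\Pr(\cG^c)\le C/n$. On $\cG$ we have $1/m\le CG^2/n$ and $K^4/m\le CG^2\chi(n)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:radius}, giving up implies $n\le CG^2$, which has probability at most $C/n$. If $m\ge1024$, the same lemma gives $1/m\le CG^2/n$. Then $K^4/m\le C\chi(m)\le C\max\{1,n/m\}\chi(n)\le CG^2\chi(n)$.

Condition on Phase 1, and apply Lemma~\ref{lem:matrix} with $\theta=1/(4K)$ and $t=\tau/4\ge1/m$. Here $\theta tN_k\ge C_0K/256$. So \eqref{eq:good} fails with probability at most $CKm\,e^{-C_0K/C}$, which for large $C_0$ is at most $C/m\le CG^2/n$. Now average over Phase 1.
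\end{proof}

Write $\E'$ for expectation conditional on Phase 1 and on $Z_1,\dots,Z_K$. These determine whether $\cG$ holds.

\begin{theorem}\label{thm:red}
On $\cG$, the output of Algorithm~\ref{alg} satisfies $\tilde Y_K=Z_K\sw+\xi+r$, where
\[
\E'\xi=0,\qquad\E'\xi\xi^\top\preceq\frac{CR^2N_K}{m}\,I,\qquad\E'\av{r}^2\le\frac{CG^2(R^2+D^2K^4)}{m}.
\]
\end{theorem}

\paragraph{Analysis.} For the rest of this section we condition as in $\E'$ and assume $\cG$. We begin with two deterministic lemmas.

\begin{lemma}\label{lem:H}
$H_k(u,g)$ is $M_k$-Lipschitz in $g$. In $u$, it is $1$-Lipschitz on $\R$, $\frac14$-Lipschitz on $[-5s_k,5s_k]$, and $\frac1{16}$-Lipschitz on $[-s_k,s_k]$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma~\ref{lem:psi}. By the choice of $c_k$ and the triangle inequality,
\[
-M_k\hat a_k'(u)=\frac{\E e^{-|\hat\eta-c_k-u|/R_k}}{\gamma(R_k)}\in\big[e^{-|u|/R_k},1\big].
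\]
By Lemma~\ref{lem:psi}, the difference quotients of $H_k(\cdot,g)$ on $[-U,U]$ therefore lie between $-\frac1{31}$ and $1-\frac{32}{33}e^{-U/R_k}\le\min\{1,\frac1{33}+\frac U{R_k}\}$. Substitute $R_k=32s_k$.
\end{proof}

\begin{lemma}\label{lem:ridge}
Let $k<K$, $w\in\R^d$, $f\in\R^{N_k}$ and $\Delta:=A_k(Z_kw+f)-w$. Then
\[
\tau\|\Delta\|^2\le\av{f}^2+\tau\|w\|^2,\qquad
\av{Z_{k+1}\Delta}^2\le\big(1+\tfrac1K\big)\big(\av{f}^2+\tau\|w\|^2\big).
\]
\end{lemma}
\begin{proof}
We have $(S_k+\tau I)\Delta=Z_k^\top f/N_k-\tau w$. Taking the inner product with $\Delta$ and applying Cauchy--Schwarz gives $\|\Delta\|_{S_k+\tau I}^2\le\av{f}^2+\tau\|w\|^2$. Moreover, \eqref{eq:good} implies
\[
S_{k+1}\preceq\tfrac{4K+1}{4K-1}\big(S_k+\tfrac\tau4I\big)+\tfrac\tau4I\preceq\big(1+\tfrac1K\big)(S_k+\tau I).\qedhere
\]
\end{proof}

Next we couple the algorithm with a copy of its simulation. Put $u_k:=\hat Y_k-Z_k\sw$, which is determined by the earlier rounds. The $i$th residual in round $k$ is $\eta_i-u_{k,i}$, with fresh noise $\eta_i$. So, given the earlier rounds, the $\zeta_{k,i}$ are independent with densities $\pi_{a_k(u_{k,i})}$. Define $g_k$ by the equation
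\[
\zeta_k=\Psi(a_k(u_k),g_k).
\]
Then $g_k$ is i.i.d.\ standard Laplace, independent of the earlier rounds and of all calls to $\Sim$. Starting from $v_0:=0$, define
\[
u_k^\circ:=\phi_{s_k}(Z_kv_{k-1}),\qquad h_k:=H_k(u_k^\circ,g_k),\qquad\xi_k:=h_k-h_k',\qquad v_k:=A_k\xi_k .
\]
This is the recursion used by $\Sim$. By induction, $h_k$ and $h_k'$ are \emph{the same function of two disjoint families of independent Laplace variables}. The remainder is
\begin{equation}\label{eq:rem}
r_k:=\tilde Y_k-Z_k\sw-\xi_k=u_k+M_k\Psi(a_k(u_k),g_k)-H_k(u_k^\circ,g_k).
\end{equation}

\begin{lemma}\label{lem:ideal}
$\E'\xi_K=0$ and $\E'\xi_K\xi_K^\top\preceq(CR^2N_K/m)I$. For every $k$,
\[
\E'\av{Z_kv_{k-1}-u_k^\circ}^2\le Cs_k^2/m .
\]
\end{lemma}
\begin{proof}
Let $\ell_k$ be the Lipschitz constant of $\xi_k$ as a function of all its Laplace variables, from the Euclidean norm to $\av{\cdot}$. Put $\ell_0:=0$ and $B_k:=R_k/\sqrt{\nu_km}$. Then
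\[
\ell_k\overset{(a)}{\le}\sqrt2\,\Big(\frac{\sqrt2}{16}\ell_{k-1}+\frac{M_k}{\sqrt{N_k}}\Big)\overset{(b)}{\le}\frac{\ell_{k-1}}8+182B_k .
\]
In $(a)$, the bracket bounds the Lipschitz constant of $h_k$, by Lemma~\ref{lem:H} and by Lemma~\ref{lem:ridge} with $w=0$. The outer factor accounts for the two disjoint families. Step $(b)$ uses $\gamma(R_k)\ge\gamma(R)$ and $N_k\ge\nu_kT/16$.

Since $R_{k-1}\le2R_k$ and $\nu_k\le2\nu_{k-1}$, we have $B_{k-1}\le4B_k$. Induction gives $\ell_k\le400B_k$. Each $\xi_k$ is a difference of identically distributed integrable vectors, so its mean is zero. Since $B_K\le R/\sqrt m$, the variance bound of Property~\ref{prop:lap}, applied to linear functionals of $\xi_K$, gives the covariance bound.

The last claim is trivial for $k=1$. For $k\ge2$, let $X$ be a coordinate of $Z_kv_{k-1}$. It has mean zero. By Lemma~\ref{lem:ridge} and $\|z\|\le2$, its Lipschitz constant is at most
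\[
\frac{2\ell_{k-1}}{\sqrt\tau}\le3200R_k\sqrt{\frac{K}{m\tau}}\le\frac{Cs_k}{\sqrt{C_0}\,K}.
\]
For large $C_0$, Property~\ref{prop:lap} gives $\Pr(|X|>t)\le Ce^{-Kt/s_k}$. Integrating this tail, we get $\E'(|X|-s_k)_+^2\le Cs_k^2e^{-K}\le Cs_k^2/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Take $\xi:=\xi_K$ and $r:=r_K$. By Lemma~\ref{lem:ideal}, it remains to bound $E_k:=(\E'\av{r_k}^2)^{1/2}$ at $k=K$.

Let $\Delta_k:=w_k-\sw-v_k$. Then $\Delta_0=-\sw$, and $\Delta_k=A_k(Z_k\sw+r_k)-\sw$ for $k\ge1$. The coordinates of $Z_k\sw+u_k^\circ$ are at most $2D+s_k$ in absolute value, so clipping at this level can only move a vector closer to it. Hence
\begin{equation}\label{eq:clip}
\av{u_k-u_k^\circ}\le\av{Z_kw_{k-1}-Z_k\sw-u_k^\circ}\le\av{Z_k\Delta_{k-1}}+\av{Z_kv_{k-1}-u_k^\circ}.
\end{equation}
By Lemmas~\ref{lem:noise} and~\ref{lem:psi}, replacing $a_k$ with $\hat a_k$ in \eqref{eq:rem} changes each coordinate by at most $2(D+R_k)G/\sqrt m$. What remains is $H_k(u_k,g_k)-H_k(u_k^\circ,g_k)$. The coordinates of $u_k$ and $u_k^\circ$ are at most $4D+s_k$ in absolute value. So Lemma~\ref{lem:H} bounds the norm of this difference by $\theta_k\av{u_k-u_k^\circ}$, where
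\[
\theta_k:=\tfrac14\ \text{ if }s_k\ge D,\qquad\theta_k:=1\ \text{ otherwise.}
\]
Put $E_0:=2D\ge\av{Z_1\Delta_0}$. Combining these bounds with \eqref{eq:clip}, Lemmas~\ref{lem:ridge} and~\ref{lem:ideal}, and $R_k\le R+32D$, we obtain
\begin{equation}\label{eq:rec}
E_k\le\theta_k\sqrt{\big(1+\tfrac1K\big)\big(E_{k-1}^2+\tau D^2\big)}+\delta,\qquad\delta:=\frac{C(D+R)G}{\sqrt m}.
\end{equation}

By Lemma~\ref{lem:radius}, $2^LR\ge D\sqrt m\ge32D$. Thus $\theta_k=\frac14$ for all $k\le L$. As long as $\theta_k=\frac14$, \eqref{eq:rec} gives $E_k\le\frac12(E_{k-1}+\sqrt\tau D)+\delta$, and therefore
\begin{equation}\label{eq:burn}
E_k\le2^{1-k}D+\sqrt\tau D+2\delta .
\end{equation}
If $R\ge32D$, then $\theta_k=\frac14$ in every round, and \eqref{eq:burn} at $k=K$ proves the theorem.

If $R<32D$, then $\delta\le CDG/\sqrt m$. For the last $L$ rounds, square \eqref{eq:rec} and use Young's inequality:
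\[
E_k^2\le\big(1+\tfrac1K\big)^2\big(E_{k-1}^2+\tau D^2\big)+(1+K)\delta^2 .
\]
Since $(1+1/K)^{2L}\le e$, this gives $E_K^2\le e(E_L^2+K\tau D^2+K^2\delta^2)$. By \eqref{eq:burn} at $k=L$, the right side is at most $CG^2D^2K^4/m$.
\end{proof}

\section{The Case of an Arbitrary Covariance Matrix}

We first identify the errors that no estimator can avoid, and then show that a least squares fit to the new labels nearly attains them.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Fix $d,T,D,\sigma,\alpha$. The following hold for every estimator $\hw$, even one that knows the feature and noise distributions.

\textbf{(i)} For every centered feature distribution on the unit ball there is standard noise for which
\[
\sup_{\sw\in\cW}\E\|\hw-\sw\|_\Sigma^2\ge\frac{\cR}{C},
\]
and, if $\Sigma\succ0$,
\[
\sup_{\sw\in\cW}\E\|\hw-\sw\|^2\ge\frac1C\min\Big\{D^2,\frac{\sigma^2\tr(\Sigma^{-1})}{n}\Big\}.
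\]

\textbf{(ii)} There are a centered feature distribution on the unit ball and standard noise for which
\[
\sup_{\sw\in\cW}\E\|\hw-\sw\|_\Sigma^2\ge\frac1C\min\Big\{D^2,\ \min\Big\{\frac{\sigma D}{\sqrt n},\frac{\sigma^2d}{n}\Big\}+\frac{D^2}{n}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $\beta:=1-\alpha$ and $q:=(1-\beta)/(1+\beta)$, so that $1-q\le2\beta$. Let $Q$ be an integer random variable with $\Pr(Q=j)=\beta q^{|j|}$, where $0^0=1$. Then $\Pr(Q\ne0)=\alpha$.

We use the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over products, and its square root bounds the total variation distance. If it is at most $1/4$ between two data distributions whose scalar parameters are $\pm\delta$, then any estimate $t$ has average squared error at least $\delta^2/2$. Indeed, $(t-\delta)^2+(t+\delta)^2\ge2\delta^2$.

\textbf{(i)} We may assume $\sigma>0$. Let $b:=\sigma Q$, and let $\epsilon$ have density $\sigma^{-1}\cos^2(\pi t/(2\sigma))$ on $[-\sigma,\sigma]$. The density $f$ of $\epsilon+b$ is even. For integers $j\ge0$ and $u\in[0,1]$,
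\[
f(\sigma(j+u))=\sigma^{-1}\beta q^j\big(\cos^2\tfrac{\pi u}2+q\sin^2\tfrac{\pi u}2\big).
\]
On this interval $(f')^2/f\le\pi^2\sigma^{-3}\beta q^j(1-q)^2\sin^2\frac{\pi u}2$ wherever $f>0$. Summing over $j$,
\[
\int\frac{(f')^2}{f}\le\frac{\pi^2\beta(1-q)}{\sigma^2}\le\frac{20\beta^2}{\sigma^2}.
\]
As $\sqrt f$ is absolutely continuous, the squared Hellinger distance between $f$ and its shift by $a$ is at most $a^2\int((\sqrt f)')^2\le5\beta^2a^2/\sigma^2$.

Let $\mathbf e_j$ be orthonormal eigenvectors of $\Sigma$, and consider only indices with $\lambda_j>0$. For $j=1,2,\dots$ put
\[
t_j:=\min\Big\{\frac{\sigma^2}{n\lambda_j},\ D^2-\sum_{i<j}t_i\Big\}.
\]
Draw $\sw=\sum_j\pm\sqrt{t_j/80}\,\mathbf e_j\in\cW$ with independent uniform signs. Flipping sign $j$ changes the law of the $T$ samples by squared Hellinger distance at most $20n\lambda_jt_j/(80\sigma^2)\le1/4$. Hence the average prediction error is at least $\sum_j\lambda_jt_j/160$, and the average estimation error is at least $\sum_jt_j/160$.

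If $\Sigma\succ0$, then $\sum_jt_j=\min\{D^2,\sigma^2\tr(\Sigma^{-1})/n\}$, which proves the second bound. For the first, let $p$ be the number of indices with $t_j=\sigma^2/(n\lambda_j)$. Then $\sum_j\lambda_jt_j\ge\sigma^2p/n$. If $\lambda_{p+1}>0$, then $t_1+\dots+t_{p+1}=D^2$, and so $\sum_j\lambda_jt_j\ge D^2\lambda_{p+1}$. In all cases $\sum_j\lambda_jt_j\ge\cR/2$.

\textbf{(ii)} We use whichever of two examples gives the larger bound. Now let $\mathbf e_j$ be the standard basis. For $\sigma>0$, let $x$ be uniform on $\{\pm\mathbf e_j:j\le d'\}$, where $d':=\min\{d,\lceil D\sqrt n/\sigma\rceil\}$. Part (i) applies with
\[
\cR\ge\min\Big\{\frac{D^2}{d'},\frac{\sigma^2d'}{n}\Big\}\ge\frac12\min\Big\{D^2,\frac{\sigma D}{\sqrt n},\frac{\sigma^2d}{n}\Big\}.
\]
For the second example put $\theta:=\min\{1,1/(16n)\}$. Let $x=\pm\mathbf e_1$ with probability $\theta/2$ each, and $x=0$ otherwise. Take $\epsilon=0$, $b=2DQ$ and $\sw=\pm D\mathbf e_1$. Given $x\ne0$, the two label distributions differ by one lattice step. Their squared Hellinger distance is $2\beta(1-\sqrt q)^2/(1-q)\le4\beta^2$. For all $T$ samples it is at most $4\theta n\le1/4$. So the average prediction error is at least $\theta D^2/2$.
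\end{proof}

\subsection{A Nearly Matching Prediction Error Bound}

\paragraph{The Estimator:} Run Algorithm~\ref{alg}. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ be the eigenvalues of $S_K$, put $\hat\lambda_{d+1}:=0$, and let $p_{\max}$ be the number of eigenvalues that are at least $\tau$. Choose $\hat p\in\{0,\dots,p_{\max}\}$ to minimize
\[
\hat\cR(p):=R^2p/m+D^2\hat\lambda_{p+1}.
\]
Let $w'$ minimize $\|\tilde Y_K-Z_Kw\|$ over the span of the top $\hat p$ eigenvectors of $S_K$. Return the projection $\hw$ of $w'$ onto $\cW$ in the norm $\|\cdot\|_{S_K+\tau I}$.

\begin{theorem}\label{thm:pred}
This estimator uses only $D$, $\sigma$ and the samples, runs in polynomial time, and satisfies
\[
\E\|\hw-\sw\|_\Sigma^2\le C\big(\cR+D^2\chi(n)\big).
\]
In particular,
\[
\E\|\hw-\sw\|_\Sigma^2\le C\min\Big\{\frac{\sigma D}{(1-\alpha)\sqrt T},\ \frac{\sigma^2d}{(1-\alpha)^2T}\Big\}+\frac{CD^2\log^4(e^4+n)}{(1-\alpha)^2T}.
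\]
\end{theorem}
\begin{proof}
The error never exceeds $4D^2$. By Lemma~\ref{lem:good}, the event $\cG^c$ contributes at most $CD^2/n$, so assume $\cG$.

Let $P$ be the orthogonal projection onto the chosen eigenvectors, and let $\Pi$ be the orthogonal projection onto the column space of $Z_KP$. The latter has rank $\hat p$, and both are fixed under $\E'$. Since $PS_K(I-P)=0$, we have $Z_K(w'-P\sw)=\Pi(\xi+r)$. Therefore
\begin{align*}
\tfrac12\|\hw-\sw\|_\Sigma^2&\overset{(a)}{\le}\|w'-\sw\|_{S_K+\tau I}^2=\|w'-P\sw\|_{S_K+\tau I}^2+\|(I-P)\sw\|_{S_K+\tau I}^2\\
&\overset{(b)}{\le}2\av{\Pi(\xi+r)}^2+(\hat\lambda_{\hat p+1}+\tau)D^2,
\end{align*}
where $(a)$ uses $\Sigma\preceq S\preceq2(S_K+\tau I)$ and the projection onto $\cW$, and $(b)$ uses $\hat p\le p_{\max}$. Apply Theorem~\ref{thm:red}, noting that $\Pi r=0$ if $\hat p=0$. This gives
\begin{equation}\label{eq:cond}
\E'\|\hw-\sw\|_\Sigma^2\le CG^2\big(\hat\cR(\hat p)+D^2K^4/m\big).
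\end{equation}

Let $p$ attain the minimum in \eqref{eq:rate}, and put $p':=\min\{p,p_{\max}\}$. Since $\tr S_K\le4$, we have $p'\le4/\tau\le m$. Lemma~\ref{lem:radius}, \eqref{eq:good} and $\|\bar z\|^2\le G^2/T$ give
\[
\frac{R^2p'}{m}\le\frac{2\sigma^2p+8D^2}{m},\qquad
\hat\lambda_{p'+1}\le\max\{\hat\lambda_{p+1},\tau\}\le2\lambda_{p+1}+\frac{2G^2}{T}+\tau .
\]
Now use $\hat\cR(\hat p)\le\hat\cR(p')$ and Lemma~\ref{lem:good}. The right side of \eqref{eq:cond} is at most $CG^4(\cR+D^2\chi(n))$, and $\E G^4\le C$ proves the first bound.

For the second, taking $p=d$ gives $\cR\le\sigma^2d/n$. Since $\tr\Sigma\le1$, we have $\lambda_{p+1}\le1/(p+1)$. For $\sigma>0$, taking $p=\min\{d,\lfloor D\sqrt n/\sigma\rfloor\}$ then gives $\cR\le2\sigma D/\sqrt n$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:pred} determine the minimax risk up to a constant for every centered feature distribution with $\cR\ge D^2\chi(n)$. The worst case over all dimensions and feature distributions is $\Theta(\sigma D/\sqrt n)$ whenever $D\log^4(e^4+n)/\sqrt n\le\sigma\le D\sqrt n$.

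\section{The Case of a Positive Definite Covariance Matrix}

In this section $\Sigma\succeq\rho I$ for some $\rho>0$. Since $\tr\Sigma\le1$, we have $d\le1/\rho$ and $\tr(\Sigma^{-1})\le\rho^{-2}$. The features need not be centered, and their mean is unknown.

\subsection{The Unknown $\alpha$ and $\rho$ Case}

Run Algorithm~\ref{alg}, let $w'$ minimize $\|\tilde Y_K-Z_Kw\|$ over $\R^d$, and let $\hw$ be the Euclidean projection of $w'$ onto $\cW$.

\begin{theorem}\label{thm:est}
This estimator uses only $D$, $\sigma$ and the samples, and satisfies
\[
\E\|\hw-\sw\|^2\le C\Big(\frac{\sigma^2\tr(\Sigma^{-1})}{n}+\frac{D^2\chi(n)}{\rho}\Big).
\]
\end{theorem}
\begin{proof}
As before, $\cG^c$ contributes at most $CD^2/n$. By Lemma~\ref{lem:good} and $\E G^4\le C$, it suffices to prove that on $\cG$,
\begin{equation}\label{eq:est}
\E'\|\hw-\sw\|^2\le\frac{CG^2}{m}\Big(\sigma^2\tr(\Sigma^{-1})+\frac{D^2K^4}{\rho}\Big).
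\end{equation}
If $\tau>\rho$, this follows from $\|\hw-\sw\|^2\le4D^2\le4D^2\tau/\rho$.

If $\tau\le\rho$, then \eqref{eq:good} gives $S_K\succeq\Sigma/2$, and $w'-\sw=S_K^{-1}Z_K^\top(\xi+r)/N_K$. By Theorem~\ref{thm:red} and $1/\lambda_d\le\min\{\tr(\Sigma^{-1}),1/\rho\}$,
\[
\E'\|w'-\sw\|^2\le\frac{CR^2}{m}\tr(S_K^{-1})+\frac{4}{\lambda_d}\E'\av{r}^2\le\frac{CG^2}{m}\Big(R^2\tr(\Sigma^{-1})+\frac{D^2K^4}{\rho}\Big).
\]
Finally, $R^2\le2\sigma^2+8D^2/m$, and $\tr(\Sigma^{-1})\le\rho^{-2}\le m/\rho$ because $\rho\ge\tau\ge1/m$. This proves \eqref{eq:est}.
\end{proof}

\subsection{The Known $\alpha$ and $\rho$ Case}

Now suppose that $\alpha$ and $\rho$ are known, as in Theorem 5.7 of \citet{nwl}. Restarting with smaller and smaller radii then removes almost all dependence on $D$. We amplify the success probability of each restart with the median method of \citet{ny}; see also \citet{hs}.

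\begin{theorem}\label{thm:restart}
There is a polynomial-time estimator, given $D,\sigma,\alpha,\rho$, such that
\[
\E\|\hw-\sw\|^2\le\frac{C\sigma^2\tr(\Sigma^{-1})}{(1-\alpha)^2T}+CD^2\exp\Big(-\frac{(1-\alpha)\sqrt{\rho T}}{C\log^2(e/\rho)}\Big).
\]
\end{theorem}
\begin{proof}
Put $n_0:=\log^4(e/\rho)/\rho\ge1$. Suppose first that we know a number $V\ge\tr(\Sigma^{-1})$.

\emph{One epoch.} Let $w$ satisfy $\|w-\sw\|\le D'$. Apply Theorem~\ref{thm:est} with radius $D'$ to the labels $y-\inn{w,x}$, using
\[
T(D'):=\big\lceil C_1(n_0+\sigma^2V/D'^2)/(1-\alpha)^2\big\rceil
\]
fresh samples, and add $w$ to the result. For $C_1\ge e$ we have $\chi(C_1n_0)/\rho\le C\log^4(C_1)/C_1$. So for a large universal $C_1$ the mean squared error is at most $D'^2/400$, and the result is within $D'/6$ of $\sw$ with probability at least $0.9$.

Repeat this $7i$ times independently. Keep the result that is the center of the smallest ball containing more than half of the results. By Hoeffding's inequality, with probability at least $1-8^{-i}$ more than half of them lie within $D'/6$ of $\sw$. In that case the chosen ball has radius at most $D'/3$ and contains one of these points. Its center is then within $D'/2$ of $\sw$.

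\emph{All epochs.} Put $D_j:=2^{-j}D$. Start at $w=0$, and run epochs $j=0,\dots,J-1$ with $D'=D_j$ and $i=J-j$. Epoch $j$ always moves $w$ by at most $D_j$. If it is the first to fail, the final distance to $\sw$ is thus at most $3D_j$. Hence
\[
\E\|\hw-\sw\|^2\le D_J^2+\sum_{j<J}8^{-(J-j)}\cdot9D_j^2\le10D_J^2 .
\]
The epochs use at most $C_2(J^2n_0+\sigma^2V/D_J^2)/(1-\alpha)^2$ samples, for a universal $C_2$. Let $J$ be the largest positive integer for which this is at most $T/2$, or $0$ if there is none. Since $J+1$ is infeasible, either $D_J^2\le16C_2\sigma^2V/n$ or $J+1\ge\sqrt{n/(4C_2n_0)}$. This proves the claim with $V$ in place of $\tr(\Sigma^{-1})$.

\emph{Finding $V$.} From the other half of the data, form $\lfloor T/4\rfloor$ independent vectors $(x-x')/\sqrt2$. They have second moment $\Sigma$; let $\hat\Sigma$ be its empirical version. Put $V:=\frac32\tr(\hat\Sigma^{-1})$, and return $0$ if $\hat\Sigma$ is singular. Lemma~\ref{lem:matrix} with $\theta=\frac14$ and $t=\frac\rho4$ gives $\frac12\Sigma\preceq\hat\Sigma\preceq\frac32\Sigma$, and so $\tr(\Sigma^{-1})\le V\le3\tr(\Sigma^{-1})$, except with probability at most
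\[
\min\{1,\,C\rho^{-1}e^{-\rho T/C}\}\le Ce^{-\sqrt{n/n_0}/C}.
\]
Here we used $\rho T\ge(n/n_0)\log(e/\rho)$. On the exceptional event, $\|\hw-\sw\|\le3D$.
\end{proof}

The second term is at most $CD^2n_0/n\le CD^2/(\rho^2n)$. So the whole bound is $O((D+\sigma)^2/(\rho^2n))$ for every $T$, and for $\sigma>0$ and large $T$ it matches Theorem~\ref{thm:lower}(i) up to a constant.

\section{Extensions}

\subsection{Unbounded Measurement Noise}

Assumption~\ref{as:noise} places no condition on tails. If $\epsilon$ is independent of $b$, $\Pr(b\ne0)=\alpha$ and $\Pr(|\epsilon|\le\sigma)\ge\frac12$, then it holds with $1-\alpha$ halved. All our upper bounds therefore apply to sub-Gaussian and heavy-tailed measurement noise, with only the constants changed.

\subsection{Sub-Gaussian Features}

\begin{theorem}
Replace Assumption~\ref{as:x} by $\Pr(\|x\|>u)\le2e^{-u^2/(2\kappa^2)}$ for all $u>0$, with $\kappa$ known, and let $T\ge2$. Then a polynomial-time estimator satisfies
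\[
\E\|\hw-\sw\|_\Sigma^2\le C\big(\cR+\kappa^2D^2\chi(n)\log T\big).
\]
\end{theorem}
\begin{proof}
Let $B:=\kappa\sqrt{2\log(2T^2)}$, so that $\Pr(\|x\|>B)\le T^{-2}$. If some feature vector has norm above $B$, return $0$. This contributes at most $C\kappa^2D^2/T$. Otherwise apply Theorem~\ref{thm:pred} to the features $x/B$ with radius $BD$, and divide its output by $B$.

In the second case the samples are i.i.d.\ from Model~\ref{mdl}, with $x$ conditioned on $\|x\|\le B$. Let $\Sigma'$ be the conditional covariance. The two feature distributions can be coupled to differ with probability at most $T^{-2}$, and both have $\E\|x\|^4\le C\kappa^4$. Cauchy--Schwarz gives $\|\Sigma-\Sigma'\|\le C\kappa^2/T$. Replacing $\Sigma'$ by $\Sigma$ thus changes both the error and $\cR$ by at most $C\kappa^2D^2/T$. The rescaling leaves both unchanged, and turns $D^2\chi(n)$ into $B^2D^2\chi(n)$.
\end{proof}

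\section{Conclusion}

For bounded features, oblivious contamination acts essentially as a reduction of the sample size from $T$ to $(1-\alpha)^2T$. This holds in polynomial time, without spreadness or symmetry. A factor $\log^4n$ still separates our upper and lower bounds on the $D^2/n$ term. Our algorithm is also much slower than stochastic gradient descent, and its constants are large. It remains open whether the logarithms can be removed, and whether a single-pass method can attain the same rates.

\appendix
\section{Auxiliary Results for Lemma~\ref{lem:noise}}

\begin{lemma}\label{lem:compute}
A distribution with $O(T^{3/2})$ atoms that satisfies \eqref{eq:surrogate} can be computed in polynomial time.
\end{lemma}
\begin{proof}
The function $\Lambda$ is $1$-Lipschitz. It is convex, being a partial minimum of a jointly convex function. On an interval at distance at least $2D$ from all the $y_i$, the signs of the residuals do not depend on $w$ or $c$, so $\Lambda$ is affine there. On the two unbounded such intervals its slopes are $-1$ and $+1$.

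Put $\delta:=D/(2\sqrt T)$. Let $\mathcal C$ consist of the $O(T^{3/2})$ points of $\delta\mathbb Z$ that lie within $2D+\delta$ of some $y_i$. For each $c'\in\mathcal C$, compute a value $\ell(c')\in[\Lambda(c'),\Lambda(c')+\delta]$ by $O(T)$ steps of projected subgradient descent. Let $\hat\Lambda$ be the greatest convex minorant of
\[
c\mapsto\min_{c'\in\mathcal C}\{\ell(c')+|c-c'|\}.
\]
It is piecewise linear, with breakpoints in $\mathcal C$ and end slopes $-1$ and $+1$.

Since $\Lambda$ is itself a convex minorant, $\hat\Lambda\ge\Lambda$. Two consecutive points of $\mathcal C$ are either $\delta$ apart, or bound an interval on which $\Lambda$ is affine. In both cases convexity gives $\hat\Lambda\le\Lambda+2\delta$ between them. The same bound holds outside the range of $\mathcal C$, where the slopes agree.

Give each breakpoint a mass equal to half the jump of the slope there. These masses sum to one. For $\hat\eta$ with this law, $\hat\Lambda(c)-\E|\hat\eta-c|$ is a constant $\Lambda_0$.
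\end{proof}

\begin{lemma}\label{lem:uniform}
$\E[\Gamma\mid\mu]\le C/\sqrt N$.
\end{lemma}
\begin{proof}
Let $\omega_i$ be independent uniform signs. By symmetrization it suffices to show, for fixed data, that
\[
\E\sup_{c\in\R,\ \|v\|\le2D}\Big|\sum_{i=1}^N\omega_if_{c,v}(z_i,\eta_i)\Big|\le CD\sqrt N .
\]
Order the samples so that the $\eta_i$ are nondecreasing. Write $c=jD+a$ with $j\in\mathbb Z$ and $a\in[0,D]$, and let $I_j:=\{i:|\eta_i-jD|\le5D\}$.

For $i\notin I_j$ we have $|\eta_i-c|>4D\ge|\inn{v,z_i}|$, so $f_{c,v}(z_i,\eta_i)=\sign(\eta_i-jD)\inn{v,z_i}$. These indices form an initial segment with sign $-1$ and a final segment with sign $+1$. They contribute at most $6DW$, where $W:=\max_l\|\sum_{i\le l}\omega_iz_i\|$. Doob's inequality gives $\E W^2\le16N$.

For $i\in I_j$ we have $f_{c,v}(z_i,\eta_i)=\varphi_{ij}(\inn{v,z_i}-a)-\varphi_{ij}(-a)$, where $\varphi_{ij}(t):=|\eta_i-jD+t|-|\eta_i-jD|$. These indices contribute at most $2U_j$, where
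\[
U_j:=\sup_{\|v\|\le2D,\ 0\le a\le D}\Big|\sum_{i\in I_j}\omega_i\varphi_{ij}(\inn{v,z_i}-a)\Big| .
\]
The contraction principle \citep[Theorem 4.12]{lt} implies that $\E\sup_t|\sum_i\omega_i\varphi_i(t_i)|^2\le4\E\sup_t|\sum_i\omega_it_i|^2$ whenever $t$ ranges over a bounded set and the $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$. Hence
\[
\E U_j^2\le4\E\Big(2D\Big\|\sum_{i\in I_j}\omega_iz_i\Big\|+D\Big|\sum_{i\in I_j}\omega_i\Big|\Big)^2\le100D^2|I_j| .
\]
Each index lies in at most $11$ of the sets $I_j$. So $\E\max_jU_j^2\le\sum_j\E U_j^2\le1100D^2N$, which completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

We use the matrix Bernstein inequality with intrinsic dimension \citep[Theorem 7.7.1]{tropp}, applied to both signs. Let $X_i$ be independent, symmetric, mean-zero matrices with $\|X_i\|\le B$ and $\sum_i\E X_i^2\preceq V$. Then for $\theta\ge\|V\|^{1/2}+B/3$,
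\[
\Pr\Big(\Big\|\sum_iX_i\Big\|\ge\theta\Big)\le\frac{8\tr V}{\|V\|}\exp\Big(-\frac{\theta^2/2}{\|V\|+B\theta/3}\Big).
\]
Put $\tilde z_i:=(S+\frac t\theta I)^{-1/2}z_i$ and $\tilde S:=\E\tilde z_i\tilde z_i^\top\preceq I$. Then $\|\tilde z_i\|^2\le4\theta/t$. Take
\[
X_i:=\frac{\tilde z_i\tilde z_i^\top-\tilde S}{N},\qquad B:=\frac{4\theta}{tN},\qquad V:=B(\tilde S+\mathbf e\mathbf e^\top),
\]
where $\mathbf e$ is any unit vector. The hypotheses hold, $B\le\|V\|\le2B$, and $\tr V/\|V\|\le1+4/t$.

If $\theta tN\le16$, the lemma is vacuous for large $C$. Otherwise $B\le\theta^2/4$, so $\theta\ge\sqrt{2B}+B/3$. The probability above is then at most $8(1+4/t)e^{-3\theta tN/56}$. Finally, $\|\sum_iX_i\|\le\theta$ is equivalent to $-\theta S-tI\preceq\hat S-S\preceq\theta S+tI$. \qed

\end{document}
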